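# Covariance Matrix Estimation from Gaussian Samples with Unknown Linearly Structured Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample covariance matrix of $m$ correlated $n$-dimensional Gaussian samples loses accuracy as the correlation becomes stronger. We show that this loss can be avoided whenever the correlation has a linear structure with few enough parameters. Suppose that the $m\times m$ covariance between the samples is an unknown positive definite element of a known linear space of dimension $D$. Nothing else is assumed about the space, or about the spectrum of either covariance matrix. If $D=O(m)$ and $n$ exceeds a constant, the $n\times n$ covariance matrix can be estimated, up to a scalar, with relative spectral error $O(\sqrt{n/m})$. This is the optimal rate for independent samples. The same accuracy holds outside $O(1+D/m)$ directions as long as $D\le nm/120$ and $n\ge120$. A lower bound of order $\sqrt D/m$ shows that $nm$ is the correct order of this threshold. The estimator is built from the Green function of the cone of admissible correlations, whose logarithm concentrates uniformly over the cone.

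## I. Introduction

Array processing, spatial statistics and portfolio selection all need covariance matrices estimated from samples that depend on one another. For independent Gaussian samples in $\mathbb R^n$, the relative spectral error attainable with $m\ge n$ samples is of order $\sqrt{n/m}$. Cui, Zhang and Liu [1] bounded the error of the sample covariance matrix when the samples are correlated through an $m\times m$ matrix $B$, and extended their bound to sub-Gaussian samples in [2]. The bound retains the order $\sqrt{n/m}$ when $\|B\|$ is bounded, but becomes uninformative under strong correlation. The study of other estimators was proposed in [1].

If $B$ is known and invertible, whitening removes the correlation. If $B$ is unknown and unrestricted, the whole record can be worth only $n$ independent samples [3]. Between these extremes, earlier work treats one structure at a time. For diagonal $B$, Tyler's estimator [4] attains the independent-sample rate [5], [6]. For Toeplitz $B$, one can estimate $B$ and then whiten. This is justified in [7] for summable correlations with $n$ proportional to $m$, and in [8] for a class of long-memory spectral densities bounded away from zero, with $n\gg\log^3m$. Sparse inverse covariances are treated in [9] under eigenvalue conditions. These results leave the general question open:

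*How much can be unknown about the correlation before correlated samples become less useful than independent ones?*

We study this question for linear covariance structures in the sense of Anderson [10], and find that the answer is a parameter count. Every linear structure with $O(m)$ parameters admits the independent-sample rate in spectral norm, however strong the correlation, once $n$ exceeds a constant. Examples are stationary records with missing samples, random fields, nonstationary banded correlations, and sums of these. If a few directions are set aside, the number of parameters may be a constant fraction of the number $nm$ of observed scalars. This order cannot be improved. The bounds contain no logarithms and no condition numbers. They are statistical guarantees, and no efficient algorithm is claimed.

Section II describes the model and the loss. Section III gives the estimator, its error bounds and examples. Section IV gives the lower bounds, and Section V concludes. The longer proofs are in the appendices.

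## II. Problem Formulation

Let $X\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,\Sigma)$ columns, where $\Sigma\succ0$. As in [1], we observe
$$Y=X\Lambda$$
for a fixed $\Lambda\in\mathbb R^{m\times m}$. The law of $Y$ depends on $\Lambda$ only through $B=\Lambda^T\Lambda$, since $\mathbb E\,Y_{is}Y_{jt}=\Sigma_{ij}B_{st}$. The shape parameter $\Lambda\Lambda^T$ of [1] has the same eigenvalues as $B$.

We are given a linear space $\mathcal L$ of real symmetric $m\times m$ matrices, of dimension $D$. The only assumption on the correlation is
$$B\in\mathcal K:=\{T\in\mathcal L:\ T\succ0\}.$$
Both $\Sigma$ and $B$ are unknown.

The pairs $(\Sigma,B)$ and $(t\Sigma,B/t)$ give the same law, so we use losses that ignore scale. For $S\succ0$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma^{-1}S$, and put
$$d_j(S,\Sigma)=\log\frac{\lambda_j}{\lambda_{n+1-j}},\qquad 1\le j\le n/2 .$$
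Thus $d_1(S,\Sigma)\le\varepsilon$ means that $\Sigma\preceq tS\preceq e^{\varepsilon}\Sigma$ for some $t>0$. If $d_j(S,\Sigma)\le\varepsilon$, the same inequalities hold on a subspace of codimension $2(j-1)$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Our point of comparison is the following bound.

**Proposition 1** ([1, Corollary 1]). *If $\operatorname{tr}B=m$, then*
$$\mathbb E\Big\|\frac1mYY^T-\Sigma\Big\|\le\frac{72\|B\|_F\sqrt n+282\|B\|n}{m}\,\|\Sigma\| .$$

## III. Covariance Matrix Estimation under Linearly Structured Correlation

The argument has two parts. We first construct a statistic of $k$ linear combinations of the rows of $Y$ that concentrates equally well for every $B\in\mathcal K$. Its mean is unknown, but it does not change when the whitened rows are rotated. We then recover $\Sigma$ by searching for this symmetry. Throughout,
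$$k=\max\{10,\lceil 8D/m\rceil\}.\tag{1}$$

### A. Concentration of the Green Function

Call $\mathcal L$ *balanced* if, for every subspace $V\subset\mathbb R^m$, the elements of $\mathcal L$ whose quadratic form vanishes on $V$ form a space of dimension at most $(k/4)\operatorname{codim}V$. This property can be obtained by discarding at most half of the data.

**Lemma 1.** *There is a matrix $Q\in\mathbb R^{m\times m'}$ with orthonormal columns, depending only on $\mathcal L$, such that $m'\ge m/2$ and $Q^T\mathcal LQ$ is balanced.*

*Proof.* Let $D(V)$ be the dimension of the space of restrictions to $V$ of the forms in $\mathcal L$. Choose $V_0$ maximizing $(k/4)\dim V-D(V)$. The value at $\mathbb R^m$ is at least $km/8$, so $\dim V_0\ge m/2$. For $V\subset V_0$, maximality gives
$$D(V_0)-D(V)\le (k/4)(\dim V_0-\dim V).$$
The left side is the dimension of the kernel of restriction from $V_0$ to $V$. Take an orthonormal basis of $V_0$ as the columns of $Q$. ∎

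The matrix $YQ$ follows our model with the same $\Sigma$ and with $Q^TBQ$ in place of $B$. In constructing the estimator we therefore assume that $\mathcal L$ is balanced. We keep the value of $k$ and write $m,D$ for the reduced dimensions. Taking $V=\{0\}$ gives $D\le km/4$, so
$$N:=km-2D\in[km/2,\ km].$$

For $Z\in\mathbb R^{k\times m}$, define the *Green function* of the cone and its negative logarithm by
$$q(Z)=\int_{\mathcal K}(\det T)^{-k/2}\exp\Big(-\frac12\operatorname{tr}ZT^{-1}Z^T\Big)\,dT,\qquad \varphi=-\log q .$$
Here $dT$ is Lebesgue measure on $\mathcal L$, and $q$ takes values in $(0,\infty]$. A change of variables gives $q(tZ)=t^{-N}q(Z)$ for $t>0$.

Let $W\in\mathbb R^{k\times m}$ have independent $\mathcal N(0,B)$ rows. Gaussian covariances add under convolution, and $\mathcal K+tB\subset\mathcal K$. Hence
$$\mathbb E\,q(Z+\sqrt t\,W)\le q(Z)\qquad\text{for all fixed }Z,\ t>0,\ B\in\mathcal K .\tag{2}$$
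For a positive definite $k\times k$ matrix $M$, put $\Phi(M)=\mathbb E\,\varphi(M^{1/2}W)$. Since $q(Z)$ is a decreasing function of $Z^TZ$,
$$M\preceq M'\ \Rightarrow\ \Phi(M)\le\Phi(M'),\qquad \Phi(tM)=\Phi(M)+\frac N2\log t .\tag{3}$$

**Theorem 1.** *Let $\mathcal L$ be balanced, let $B\in\mathcal K$, and let $M\succ0$ have condition number $\chi$. Then $\Phi(M)$ is finite, and*
$$\mathbb E\,q(M^{1/2}W)\le(\det M)^{-N/(2k)}\,e^{km-\Phi(I)} .\tag{4}$$
*Moreover, for $0\le\lambda\le1/4$,*
$$\mathbb E\exp\Big(\frac{\lambda}{\chi}\big|\varphi(M^{1/2}W)-\Phi(M)\big|\Big)\le2\exp(36km\lambda^2).\tag{5}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Multiplying $Z$ by $t$ adds $\log t$ to $\varphi(Z)/N$. For bounded $\chi$, the fluctuations of this statistic are of order $(km)^{-1/2}$. It therefore measures scale at the independent-sample rate, up to an offset depending on $B$. The matrix $B$ is never estimated.

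**Remark 2 (Related ideas).** Inequality (2) says that $q$ is superharmonic for a whole cone of Laplacians at once. Superharmonic marginal densities are familiar from Stein's work on shrinkage [11]. The principle that the logarithm of a positive supersolution has small oscillation goes back to Moser [12]. We obtain a Gaussian form of it from Borell's reverse hypercontractivity [13].

### B. The Estimator and Its Error Bounds

Let $\gamma$ be the law of an $n\times k$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $\Xi$ be the $n\times k$ matrix with rows $\sqrt{u_i/k}\,g_i^T$, where the $u_i$ are uniform on $[0,1]$, the $g_i$ are standard Gaussian in $\mathbb R^k$, and all are independent. For an invertible $n\times n$ matrix $R$, define the statistics
$$F_0(R)=\int\varphi(U^TRY)\,\gamma(dU),\qquad F(R)=\mathbb E_\Xi\,\varphi(\Xi^TRY).$$

Two absolute constants $C_0$ and $\beta$ are fixed in Appendix B. Let $\mathcal W$ be the set of $w\in(0,\beta]^n$ such that
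$$\sum_iw_i\le\beta k,\qquad\sum_i\log\frac{nw_i}{k}\ge-\beta n,\qquad\#\{i:w_i\ge1/\beta\}\ge4k .$$
Write $R_w=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})$. The candidate matrices are
$$\mathcal S=\Big\{S\succ0:\ \det S=1,\ \ F_0(S^{-1/2})\le\inf_{S'\succ0,\ \det S'=1}F_0(S'^{-1/2})+C_0km\Big\}.$$
The departure from rotational symmetry after whitening by $S$ is measured by
$$\operatorname{osc}(S)=\sup_{w\in\mathcal W}\ \sup_{O,O'\text{ orthogonal}}\big|F(R_wOS^{-1/2})-F(R_wO'S^{-1/2})\big| .$$
The estimator $\hat S$ is an element of $\mathcal S$ with $\operatorname{osc}(\hat S)\le\inf_{\mathcal S}\operatorname{osc}+1$. It uses only $Y$ and $\mathcal L$.

**Theorem 2.** *Let $\mathcal L$ be any $D$-dimensional linear space of symmetric $m\times m$ matrices, let $k$ be given by (1), and suppose that $n\ge12k$. For every $\Sigma\succ0$ and every positive definite $B\in\mathcal L$, with probability at least $1-2e^{-nk}$,*
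$$\min\{1,d_j(\hat S,\Sigma)\}\le C\,\frac kj\sqrt{\frac nm}\qquad\text{for all }1\le j\le k .\tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 3.** The condition $n\ge12k$ holds when $n\ge120$ and $D\le nm/120$. In this whole range, the case $j=k$ gives the independent-sample rate outside fewer than $2k$ directions, with an absolute constant. The case $j=1$ covers all directions and gives that rate when $D=O(m)$.

If the right side of (6) is below one for $j=1$, we may also sum over $j$. After rescaling $\hat S$, this gives
$$\|\Sigma^{-1/2}\hat S\Sigma^{-1/2}-I\|_F^2\le C(k^2+n)\,n/m .$$
This is the independent-sample order $n^2/m$ for $D=O(m\sqrt n)$.

Under the normalization of Proposition 1, the scale can be estimated too.

**Corollary 1.** *In Theorem 2, suppose also that $\operatorname{tr}B=m$ and $m\ge Ck^2n$. Put $\hat\Sigma=\hat S\operatorname{tr}(\hat S^{-1}YY^T)/(nm)$. For $0<u\le n$, with probability at least $1-4e^{-u}$,*
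$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\Big(k\sqrt{\frac nm}+\frac{\|B\|_F}{m}\sqrt{\frac un}\Big).\tag{7}$$

*Proof.* Let $\varepsilon=d_1(\hat S,\Sigma)$ and $\xi=\operatorname{tr}(\Sigma^{-1}YY^T)/(nm)$. Then $e^{-\varepsilon}\xi\Sigma\preceq\hat\Sigma\preceq e^{\varepsilon}\xi\Sigma$. The variable $\xi$ is a weighted sum of independent squared standard Gaussians. Its weights are the eigenvalues of $B/(nm)$, each repeated $n$ times. By [14, Lemma 1], with probability at least $1-2e^{-u}$,
$$|\xi-1|\le\frac{2\sqrt{un}\,\|B\|_F+2u\|B\|}{nm}\le\frac{4\|B\|_F}{m}\sqrt{\frac un}\le4 .$$
Now apply (6) with $j=1$. ∎

**Remark 4 (The remaining effect of correlation).** At a fixed confidence level, the term containing $\|B\|_F$ in (7) is smaller by a factor of order $n$ than the one in Proposition 1. It is always $O(n^{-1/2})$.

This term cannot be removed. Let $\Pi$ be an orthogonal projection of rank $r$, and for $0\le h\le1$ take
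$$\Sigma_h=(2+h)I,\qquad B_h=\frac{I+(1+h)(m/r)\Pi}{2+h}.$$
The Kullback–Leibler divergence from the law at $h$ to the law at $0$ is at most $nrh^2/4$. So the scale cannot be determined more accurately than order $(nr)^{-1/2}$, which is the order of $\|B_h\|_F/(m\sqrt n)$.

### C. Examples

**Example 1 (Stationary samples, with or without gaps).** Suppose that $B_{ab}$ depends only on $t_a-t_b$, where $t_1,\dots,t_m$ are known sampling points. Then $D$ is at most the number of distinct differences up to sign.

- For consecutive times, $D=m$.
- If an arbitrary subset containing a fraction $p$ of a record is retained, $D\le m/p$.
- For a box in $\mathbb Z^d$, $D\le2^dm$.

For fixed $p$ and $d$, and $n$ above a constant, $O(n/\varepsilon^2)$ samples give $d_1\le\varepsilon$. No spectral density or decay of correlation is needed. For $B_{ab}=\theta^{|a-b|}$, the bound of [1] diverges as $\theta\to1$, whereas (6) does not involve $\theta$.

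**Example 2 (Nonstationary samples).** If each sample is correlated with at most $b$ specified others, in an arbitrary way, then $D\le(b+1)m$. Periodically correlated samples of period $b$ have $D\le bm$. A model with $r$ variance components has $D\le r$. Dimension is subadditive under sums, so such models can be superposed. For instance, a stationary process plus temporally independent noise of arbitrary time-varying power, both with spatial covariance $\Sigma$, has $D\le2m$.

**Example 3 (A nonlinear structure).** Linearity is essential for accuracy in all directions. Consider the $m$-parameter family $B=I+vv^T$, with $n\ge2$ fixed. Draw $v\sim\mathcal N(0,I_m)$, and draw $\Sigma$ from a prior with a positive density. Then $Y$ can be generated by drawing $x\sim\mathcal N(0,\Sigma)$ and taking independent $\mathcal N(0,\Sigma+xx^T)$ columns. Even given $\Sigma+xx^T$, the vector $x$ has a conditional density, so $\Sigma$ is not determined up to scale. Hence no estimator is uniformly consistent in $d_1$ as $m\to\infty$.

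## IV. Lower Bounds

The rate $\sqrt{n/m}$ and the threshold $D\asymp nm$ are both optimal, even when a fixed small fraction of the directions may be ignored.

**Theorem 3.** *There is $c>0$ such that the following hold whenever $m\ge n$ and $1\le j\le cn$.*

*(a) For every known $B\succ0$ and every estimator $S$,*
$$\sup_\Sigma\mathbb P\big(d_j(S,\Sigma)\ge c\sqrt{n/m}\big)\ge1/2 .$$

*(b) For $m\le D\le m^2$, there is a linear space $\mathcal L$ of dimension at most $D$ such that every estimator $S$ satisfies*
$$\sup_{\Sigma,\ B\in\mathcal K}\mathbb P\big(d_j(S,\Sigma)\ge c\sqrt D/m\big)\ge1/3 .$$

*Proof.* See Appendix C. ∎

The bound in (b) exceeds the one in (a) by the factor $\sqrt{D/(nm)}$. So the independent-sample rate cannot hold for all linear structures once $D/(nm)\to\infty$.

## V. Conclusion

For linearly structured correlation, the attainable accuracy for $\Sigma$, up to scale, can be bounded by counting parameters, regardless of the strength of the correlation. For $n$ above a constant, $O(m)$ parameters cost only a constant factor in spectral norm. Order $nm$ parameters can be tolerated if $O(1+D/m)$ directions are set aside, and no larger order can.

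Three questions remain. We do not know whether the factor $k/j$ in (6) is needed when $D/m$ is large. We have no general upper bound for $n<12k$. Finally, it would be valuable to attain (6) in polynomial time.

## Appendix A: Proof of Theorem 1

We use two known facts.

**Fact 1** ([15]). *A bounded semialgebraic set of dimension $D$ has finite $D$-dimensional Hausdorff measure.*

**Fact 2** (Reverse hypercontractivity, [13], [16]). *Let $0<a<1$. Let $(\zeta_i,\zeta_i')$ be finitely many independent pairs of jointly Gaussian standard variables, with correlations in $[0,1-a]$. For nonnegative measurable $f,h$,*
$$\mathbb E f(\zeta)h(\zeta')\ge(\mathbb Ef(\zeta)^a)^{1/a}\,(\mathbb Eh(\zeta')^a)^{1/a}.$$

**1) Finiteness.** We claim that
$$\int_{\mathcal K}\det(I+T)^{-k/2}\,dT<\infty.\tag{8}$$
The map $T\mapsto(I+T)^{-1}$ is smooth and injective on $\mathcal K$, and its image is bounded and semialgebraic. By Fact 1 and the area formula, its Jacobian is integrable. It suffices to bound this Jacobian below by a positive multiple of the integrand in (8).

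Fix an orthonormal basis $e_1,\dots,e_m$. The functionals $A\mapsto e_a^TAe_b$, $a\le b$, span the dual of $\mathcal L$. Select a basis from them greedily, in the order $a=m,m-1,\dots,1$. The common kernel of the functionals with $a>i$ consists of the forms vanishing on $\operatorname{span}(e_{i+1},\dots,e_m)$. Since $\mathcal L$ is balanced, the selection has the following property: for every $i$, at most $ki/4$ selected pairs have $a\le i$.

Among all sets of $D$ pairs with this property, take the largest absolute determinant of the corresponding functionals on $\mathcal L$. This is a positive continuous function of the basis $(e_a)$. By compactness, it is at least some $\delta_{\mathcal L}>0$.

Now let $(e_a)$ diagonalize $I+T$, with eigenvalues $\tau_1\ge\dots\ge\tau_m\ge1$. The derivative of our map multiplies the entry $(a,b)$ by $-1/(\tau_a\tau_b)$. Projecting onto the entries in a maximizing set shows that the Jacobian is at least
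$$\delta_{\mathcal L}\prod_{(a,b)}(\tau_a\tau_b)^{-1}\ge\delta_{\mathcal L}\prod_{(a,b)}\tau_a^{-2}\ge\delta_{\mathcal L}\prod_{i=1}^m\tau_i^{-k/2}.$$
The last step is summation by parts, using that $\log\tau_i$ is nonnegative and nonincreasing. This proves (8). The value of $\delta_{\mathcal L}$ plays no further role.

**2) First moment.** Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $M$, and let $\bar\sigma$ be their geometric mean. Gaussian integration gives
$$\mathbb E\,q(M^{1/2}W)=\int_{\mathcal K}\prod_{a=1}^k\det(T+\sigma_aB)^{-1/2}\,dT,$$
which is finite by (8). The function $x\mapsto\log\det(T+e^xB)$ is convex, so replacing every $\sigma_a$ by $\bar\sigma$ can only increase the integrand. Thus
$$\mathbb E\,q(M^{1/2}W)\le\bar\sigma^{-N/2}\,\mathbb E\,q(W).$$

Put $|Z|_B^2=\operatorname{tr}ZB^{-1}Z^T$. For fixed $Z$, the density of $Z+\sqrt2\,W$ is everywhere at least $2^{-km/2}e^{-|Z|_B^2/2}$ times that of $W$. By (2),
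$$\log q(Z)\ge\log\mathbb E\,q(W)-\frac{km}2\log2-\frac12|Z|_B^2 .$$
Together with $\log q\le q$, this shows that $\Phi(M)$ is finite. Averaging over $Z$ distributed as $W$ gives $\log\mathbb E\,q(W)\le km-\Phi(I)$. This proves (4).

**3) Concentration.** By homogeneity, assume that all $\sigma_a$ lie in $[1,\chi]$. For $0<\lambda\le1/4$, put
$$t=12\lambda\chi,\qquad Z=M^{1/2}W,\qquad Z'=Z+\sqrt t\,W',$$
where $W'$ is an independent copy of $W$. By (2), $\mathbb E[q(Z')/q(Z)]\le1$.

Diagonalize $M$, whiten by $B$, and standardize. The coordinates of $Z$ and $Z'$ then form independent pairs with correlations
$$\sqrt{\sigma_a/(\sigma_a+t)}\le(1+12\lambda)^{-1/2}\le1-2\lambda .$$
Fact 2 gives
$$\mathbb E\,q(Z')^{2\lambda}\cdot\mathbb E\,q(Z)^{-2\lambda}\le1 .$$
The density of the law of $Z$ with respect to the law of $Z'$ has second moment
$$\prod_{a=1}^k\Big(1+\frac{t^2}{\sigma_a(\sigma_a+2t)}\Big)^{m/2}\le e^{kmt^2/2}.$$
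Applying Cauchy–Schwarz to each of the two expectations below, we get
$$\mathbb E\,q(Z)^{\lambda}\cdot\mathbb E\,q(Z)^{-\lambda}\le e^{kmt^2/4}=\exp(36km\chi^2\lambda^2).$$
By Jensen's inequality, each of $\mathbb E\exp(\pm\lambda(\varphi(Z)-\Phi(M)))$ is at most this product. Replacing $\lambda$ by $\lambda/\chi$ proves (5). ∎

## Appendix B: Proof of Theorem 2

We need two more standard facts.

**Fact 3** ([17, Section 10]). *Let $G$ be an $h\times k$ standard Gaussian matrix, with $k\ge10$. For every fixed $A$,*
$$(\mathbb E\|AG\|^8)^{1/8}\le C(\|A\|_F+\sqrt k\,\|A\|).$$
*If $h\ge2k$, then $\mathbb P(s_{\min}(G)\le\varepsilon\sqrt h)\le(C\varepsilon)^{h-k}$. In particular, $\mathbb E(\sqrt h/s_{\min}(G))^8\le C$.*

**Fact 4** (Matrix $t$ integral, [18, Chapter 4]). *For $n\ge12k$,*
$$\int_{\mathbb R^{n\times k}}\det(I+U^TU)^{-n}\,dU=\pi^{nk/2}\prod_{i=0}^{k-1}\frac{\Gamma((n-i)/2)}{\Gamma(n-i/2)}\le(C/n)^{nk/2}.$$

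Let $\nu$ be the probability measure with density proportional to this integrand. Uniformity over candidate matrices will come from changes of measure relative to $\gamma$ and $\nu$, as in the PAC-Bayesian method [19].

**1) Problem reduction.** The theorem is trivial if $m<32n$. By Lemma 1, we may therefore assume that $\mathcal L$ is balanced and $m\ge16n$.

Rescaling $Y$ adds a constant to $F_0$ and $F$, so we may assume $\det\Sigma=1$. Neither $F_0(S^{-1/2})$ nor $\operatorname{osc}(S)$ changes if $S^{-1/2}$ is multiplied on the left by an orthogonal matrix. Replacing $Y$ by $\Sigma^{-1/2}Y$ and $S$ by $\Sigma^{-1/2}S\Sigma^{-1/2}$ thus reduces the proof to $\Sigma=I$.

For $U\in\mathbb R^{n\times k}$ of full rank, $U^TY$ now has the law of $(U^TU)^{1/2}W$. Let $\chi(U)$ be the condition number of $U^TU$, and put
$$\Delta(U)=\varphi(U^TY)-\Phi(U^TU),\qquad\lambda=\sqrt{n/m}\le1/4 .$$
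Theorem 1, Fubini's theorem and Markov's inequality show that, with probability at least $1-2e^{-nk}$,
$$\int e^{\lambda|\Delta(U)|/\chi(U)}\,\gamma(dU)\le e^{38nk},\tag{9}$$
$$\int q(U^TY)\det(U^TU)^{N/(2k)}\,\nu(dU)\le e^{2km-\Phi(I)}.\tag{10}$$
Fix such a $Y$. All expectations below are over auxiliary variables.

**2) Uniform approximation.** Let $\rho$ be a probability measure with density $f$ relative to $\gamma$. By (9), the variable $V=\lambda|\Delta|/\chi-\log f-38nk$ satisfies $\mathbb E_\rho e^V\le1$. Hence $\mathbb E_\rho V_+^2\le2$, and Cauchy–Schwarz gives
$$\mathbb E_\rho|\Delta|\le\lambda^{-1}\|\chi\|_{L^2(\rho)}\big(\|(\log f)_+\|_{L^2(\rho)}+39nk\big).\tag{11}$$
Taking $\rho=\gamma$ and using (3) and Fact 3, we obtain
$$F_0(I)\le\Phi(I)+Ckm.\tag{12}$$

Next, define
$$M(w)=\frac1k\sum_{i=1}^nw_iu_ig_ig_i^T,\qquad H(w)=\mathbb E\,\Phi(M(w)).$$
We claim that, for all $w\in\mathcal W$ and all orthogonal $O$,
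$$|F(R_wO)-H(w)|\le C_\beta\,k\sqrt{nm},\tag{13}$$
where $C_\beta$ depends only on $\beta$.

Put $U=O^TR_w\Xi$, so that $U^TU=M(w)$. The proof of (11) applies to the joint law of $(u,U)$, with the product of the law of $u$ and $\gamma$ as reference measure. The corresponding density satisfies
$$\log f\le-\frac k2\sum_i\log\frac{nw_iu_i}k+\frac n2\|U\|_F^2 .$$
The first two constraints defining $\mathcal W$ give $\|(\log f)_+\|_{L^2}\le C_\beta nk$.

By Fact 3, $\mathbb E\|M(w)\|^4\le C_\beta$. To bound the inverse, fix $4k$ indices with $w_i\ge1/\beta$ and retain the $2k$ of them with the largest $u_i$. The least retained value $u_*$ has the $\mathrm{Beta}(2k+1,2k)$ law, so $\mathbb Eu_*^{-4}\le C$. Moreover,
$$M(w)\succeq \frac{u_*}{\beta k}\,G^TG,$$
where $G$ is a $2k\times k$ standard Gaussian matrix independent of $u$. Fact 3 gives $\mathbb E\|M(w)^{-1}\|^4\le C_\beta$. Thus $\|\chi\|_{L^2}\le C_\beta$, and (13) follows from (11).

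**3) Localization.** Let $\det S=1$. Write the eigenvalues of $S^{-1}$ as $\theta_i=e^{x_i}$, where $x_1\ge\dots\ge x_n$ and $\sum_ix_i=0$. Put $h=\lfloor n/2\rfloor$ and $\alpha=h^{-1}\sum_{i\le h}x_i$. The ordering and the zero sum give $|x_h|\le\alpha$. Hence $(x_i)_+\le x_i+\alpha$ for $i\le h$, and $(x_i)_+\le\alpha$ for $i>h$. It follows that $\sum_i|x_i|\le3n\alpha$.

Let $\rho$ be the image of $\gamma$ under multiplication by $S^{-1/2}$. Under $\rho$, the matrix $M=U^TU$ has the law of $n^{-1}\sum_ie^{x_i}g_ig_i^T$. Put $\ell=\mathbb E\log\det M$.

By the Cauchy–Binet formula, $\mathbb E\log\det\sum_{i\le h}e^{x_i}g_ig_i^T$ is convex in $(x_1,\dots,x_h)$. It is also symmetric, so it is at least its value at $(\alpha,\dots,\alpha)$. Fact 3 then gives
$$\ell\ge k\alpha-Ck .$$
Since $M\succeq e^{-\alpha}n^{-1}\sum_{i\le h}g_ig_i^T$, we also have
$$\mathbb E\log\det(I+M)=\ell+\mathbb E\log\det(I+M^{-1})\le\ell+k\alpha+Ck .$$
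The differential entropy of $\rho$ is $(nk/2)\log(2\pi e/n)$. By Fact 4,
$$\mathrm{KL}(\rho\,\|\,\nu)\le n\ell+nk\alpha+Cnk .$$
Change measure in (10) and apply Jensen's inequality. Using $m/4\le N/(2k)\le m/2$ and $m\ge16n$, we find
$$F_0(S^{-1/2})\ge\Phi(I)-2km+\frac N{2k}\ell-\mathrm{KL}(\rho\,\|\,\nu)\ge\Phi(I)-Ckm+\frac{km\alpha}8 .$$
In view of (12), we can fix an absolute $C_0$ such that $I\in\mathcal S$. Every $S\in\mathcal S$ then has $\alpha\le C$, and so
$$\sum_i|\log\theta_i|\le C_1n .\tag{14}$$
The constants $C_0$ and $C_1$ do not depend on $\beta$. Since $I\in\mathcal S$, (13) also gives
$$\operatorname{osc}(\hat S)\le\operatorname{osc}(I)+1\le2C_\beta k\sqrt{nm}+1.\tag{15}$$

**4) Exchanging extreme directions.** From now on, $\theta_1\ge\dots\ge\theta_n$ are the eigenvalues of $\hat S^{-1}$. Let $J=\{1,\dots,k\}$. For $i\in J$, put $i'=n+1-i$ and $r_i=\theta_{i'}/\theta_i$. Then $r_i=e^{-d_i(\hat S,I)}$ is nondecreasing in $i$. Define
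$$s=\max_{j\le k}\frac jk(1-r_j).$$
Since $1-e^{-d}\ge\min\{1,d\}/2$, it suffices to prove $s\le C\sqrt{n/m}$.

By (14), at least $n/2\ge6k$ indices satisfy $|\log\theta_i|\le2C_1$. Choose a set $E$ of $4k$ such indices in $\{k+1,\dots,n-k\}$. Let $\delta\in(0,1)$ be an absolute constant to be chosen, and put $\eta_i=\delta i/k$. Define a weight vector $a$ by
$$a_i=\frac1{\theta_i}\ \ (i\in J\cup E),\qquad a_{i'}=\frac{\eta_i}{\theta_i}\ \ (i\in J),\qquad a_i=\frac{k}{n\max\{1,\theta_i\}}\ \ \text{otherwise}.$$
Let $w_i=a_i\theta_i$. Define $w'$ in the same way after exchanging $\theta_i$ and $\theta_{i'}$ for every $i\in J$, with $a$ held fixed. Thus
$$(w_i,w_{i'})=(1,\eta_ir_i),\qquad(w'_i,w'_{i'})=(r_i,\eta_i)\qquad(i\in J).$$
Both vectors equal $1$ on $E$. On the remaining indices they agree and are at most $k/n$.

We check that $a,w,w'\in\mathcal W$ for a suitable $\beta$. On $J\cup E$ we have $\theta_i\ge e^{-2C_1}$. So all three vectors have entries at most $e^{2C_1}$ and sum at most $7e^{2C_1}k$. Their entries on $E$ are at least $e^{-2C_1}$. Since $\prod_i\theta_i=1$, they have the same product of entries, and (14) gives
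$$\sum_i\log(na_i/k)\ge-2C_1n+k\log(\delta/e).$$
Hence $\beta$ can be fixed in terms of $C_1$ and $\delta$ alone.

Write $\hat S^{-1/2}=O^T\operatorname{diag}(\sqrt{\theta_i})\,O$, and let $\Pi$ be the permutation matrix of the exchange. Then
$$R_aO\hat S^{-1/2}=R_wO,\qquad R_a\Pi O\hat S^{-1/2}=R_{w'}\Pi O .$$
By (13) and (15),
$$H(w)-H(w')\le4C_\beta k\sqrt{nm}+1.\tag{16}$$

**5) Sensitivity.** We show that $H(w)-H(w')\ge cNs$. The constants in this step depend on neither $\beta$ nor $\delta$.

Let $\bar w$ be the coordinatewise maximum of $w$ and $w'$. It exceeds $w$ only at the indices $i'$, and there by $\eta_i(1-r_i)\le\delta s$. By (3) and the moment bounds of Step 2,
$$H(\bar w)-H(w)\le\frac{N\delta s}2\,\mathbb E\,\frac{\big\|\sum_{i\in J}g_{i'}g_{i'}^T\big\|}{\lambda_{\min}\big(\sum_{i\in E}u_ig_ig_i^T\big)}\le C_2N\delta s.\tag{17}$$

Let $j$ attain the maximum defining $s$. Let $w^{(r)}$ be $\bar w$ with its first $j$ entries replaced by $r$. Then $w^{(1)}=\bar w$ and $w'\le w^{(r_j)}$.

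By (3), $\Phi$ is locally Lipschitz. Wherever it is differentiable,
$$\nabla\Phi(M)\succeq0,\qquad\operatorname{tr}(M\nabla\Phi(M))=N/2 .$$
The matrix $M=M(w^{(r)})$ has a density, so it is almost surely such a point. Put
$$y_i=w_i^{(r)}u_i,\qquad\mu_i=\frac{y_i}k\,g_i^T\nabla\Phi(M)g_i\ge0 .$$
The difference quotients in $\log r$ are bounded by $N/2$, again by (3). Dominated convergence gives
$$r\frac d{dr}H(w^{(r)})=\sum_{i\le j}\mathbb E\mu_i .$$

Take $0.9\le r\le1$, and let $P=\{i\in J\cup E:\ y_i\le r\}$. This set contains $1,\dots,j$ and has at most $5k$ elements. Condition on $P$ and on all pairs $(y_i,g_i)$ with $i\notin P$. The pairs with $i\in P$ are then independent and identically distributed, because each such $y_i$ is uniform on $[0,r]$. The matrix $M$ is a symmetric function of these pairs. Therefore
$$\sum_{i\le j}\mathbb E\mu_i=\mathbb E\Big[\frac j{|P|}\sum_{i\in P}\mu_i\Big]\ge\frac j{5k}\cdot\frac N2\cdot\mathbb E\,\frac{\lambda_{\min}(M_*)}{\|M\|},$$
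where
$$M_*=\frac1k\sum_{i\in E:\ 0.1\le u_i\le0.9}u_ig_ig_i^T .$$
By Chebyshev's inequality, this sum has at least $2k$ terms with probability at least $0.9$. The entries of $w^{(r)}$ are at most $1$ and sum to at most $7k$. Fact 3 then shows that $\lambda_{\min}(M_*)\ge c$ and $\|M\|\le C$ hold together with probability at least $1/2$.

Thus the derivative of $H(w^{(r)})$ is at least $cNj/k$ on $[0.9,1]$. Integrating from $\max\{r_j,0.9\}$ to $1$, and using the monotonicity of $H$, gives
$$H(\bar w)-H(w')\ge c_2Ns.\tag{18}$$

Choose $\delta=\min\{1/2,\ c_2/(2C_2)\}$, which makes $\beta$ an absolute constant. Combining (16)–(18) yields $Ns\le Ck\sqrt{nm}$. Since $N\ge km/2$, we obtain $s\le C\sqrt{n/m}$, which proves (6).

**6) Measurability.** The integral in (10) is almost surely finite. The change of measure in Step 2, with $\nu$ in place of $\gamma$, then bounds the negative parts of the integrands defining $F_0(R)$ and $F(R)$ in $L^2$, locally uniformly in $R$. Their positive parts are controlled by $\varphi(Z)\le\text{const}+N\log\|Z\|_F$. The laws being integrated against vary continuously with $R$ in total variation. So $F_0$ and $F$ are almost surely finite and continuous. The extrema defining $\mathcal S$ and $\operatorname{osc}$ can therefore be taken over countable sets, and $\hat S$ can be chosen by measurable selection. On the exceptional null set, or if $\mathcal S$ is empty, put $\hat S=I$. ∎

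## Appendix C: Proof of Theorem 3

Since $1\le j\le cn$, taking $c$ small lets us assume that $n$ is large.

**1) Known correlation.** Whitening reduces the problem to $m$ independent samples. Let $h=\lfloor n/2\rfloor$. At least half of all $h\times h$ sign matrices have norm at most $C\sqrt h$. Greedy packing among them gives $e^{cn^2}$ matrices $A$ with pairwise $\|A-A'\|_F^2\ge h^2$. Since $\|A-A'\|\le2C\sqrt h$, each difference has at least $c_3n$ singular values above $\sqrt{h/2}$. Put
$$\Sigma_A=I+\frac{\varepsilon}{\sqrt h}\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\varepsilon=c_4\sqrt{n/m},$$
padding the block matrix with zeros if $n$ is odd.

For small $c_4$, we have $I/2\preceq\Sigma_A\preceq2I$, and $d_{2j-1}(\Sigma_A,\Sigma_{A'})\ge c\varepsilon$ whenever $2j-1\le c_3n$. The Courant–Fischer theorem gives
$$d_{2j-1}(\Sigma_A,\Sigma_{A'})\le d_j(S,\Sigma_A)+d_j(S,\Sigma_{A'}).$$
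So an estimate with $d_j$-error below $c\varepsilon/2$ identifies $A$. The pairwise Kullback–Leibler divergences are at most $Cmn\varepsilon^2=Cc_4^2n^2$. For small $c_4$, Fano's inequality proves (a).

**2) Unknown correlation.** Put $b=\lfloor D/m\rfloor$. If $b\le n$, part (a) applies with $\mathcal L=\operatorname{span}(I)$. Otherwise, divide the samples into $\lfloor m/b\rfloor$ blocks with sizes between $b$ and $2b-1$. Let $\mathcal L$ consist of all symmetric matrices that are block diagonal for this partition. Its dimension is at most $mb\le D$.

In each block we use a nearly singular nuisance covariance, following the idea of the lower bound in [3]. Independently across blocks, draw the block of $B$ as $\Pi+\epsilon I$, where $\Pi$ is a uniformly random orthogonal projection of rank $n$. Under this prior, the law of each block $Y_l$ of $Y$ is invariant under right multiplication by orthogonal matrices. Hence the matrices $Y_lY_l^T$ are sufficient for $\Sigma$.

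Each of them has the law of
$$\Sigma^{1/2}\big((1+\epsilon)G_1G_1^T+\epsilon G_2G_2^T\big)\Sigma^{1/2},$$
where $G_1,G_2$ are independent standard Gaussian matrices and $G_1$ is $n\times n$. Since $G_1G_1^T$ has a density, this law converges in total variation as $\epsilon\to0$, uniformly in $\Sigma$, to the Wishart law with $n$ degrees of freedom.

The limiting experiment is no more informative than $n\lfloor m/b\rfloor$ independent samples. Part (a) gives an error of order $\lfloor m/b\rfloor^{-1/2}\ge c\sqrt D/m$ with probability at least $1/2$ in the limit, and hence at least $1/3$ for small $\epsilon$. The supremum over $B$ is at least the prior average, which proves (b). ∎
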